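# Sample Threshold and Exact Error of the Scenario Program for Constrained Markov Control Processes on the Torus

Claude

*Autonomous unpublished manuscript*

***Abstract*— The scenario approximation of a constrained average cost Markov control process (MCP) is a linear program with $N$ sampled constraints and a norm bound on its variables. We ask what happens when the bound is removed. The setting is the $n$-torus with compact actions in $\mathbb R^m$, a positive $C^1$ transition density, a strictly feasible constraint, a continuous positive sampling density, and the Fourier basis of degree $k\to\infty$. The program becomes bounded at a sharp threshold of order $k^n\log k$, whose constant depends on neither the dynamics nor the costs. On the circle with uniformly sampled states, it becomes bounded, with high probability, at the very sample that closes the last gap longer than $1/k$. Suppose further that the data are smooth, the multiplier is unique, and the optimal actions are unique, interior and nondegenerate. For $N$ above the threshold and at most polynomial in $k$, the error is then asymptotic to $(k^n/N)^{2/m}$ times a universal constant and an explicit integral. This formula identifies the best state sampling density.**

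## I. Introduction

The average cost of a constrained MCP is the value of an infinite linear program (LP). Sutter, Mohajerin Esfahani and Lygeros [1] approximate it by keeping finitely many basis functions and $N$ random constraints. Their scheme contains a penalty $\lambda$, which bounds the variables of the finite LP, and their example combines a Fourier basis with uniform sampling. The penalty keeps the sampled program bounded, but it also enters the error estimate. It is natural to ask how many samples make the penalty unnecessary, and how accurate the program is from then on.

Two lines of work in control come close to this question. The first bounds the error of regularized sampled programs [1]–[5]. For continuous spaces, the estimates of [2], [3] are nonasymptotic and need only Lipschitz data. They decay like $N^{-1/(n+m)}$ for a fixed basis and deteriorate as the norm bound grows. The second line gives algebraic conditions on the constraints, or designs the objective, so that the program is bounded without regularization [6]–[8]. It does not locate the sample size at which this happens.

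Boundedness is also related to positive quadrature, where the duality we use goes back to [9]. Neumayer, Schäfer and Ullrich [10], improving on [11], show that $134D\log(4D/\delta)$ suitably distributed nodes carry a positive rule for any $D$-dimensional space with probability $1-\delta$. In the other direction, a large hole excludes a positive rule, by an argument of Reimer and Yudin recalled and extended in [12]. The test functions in that argument belong to extremal problems studied by Babenko [13], Logan [14] and Berdysheva [15].

For a noisy system on the torus we give asymptotically exact answers. We find the threshold with its constant in every dimension, and on the circle we identify the sample at which it is crossed. We then obtain a limit formula for the error, whose exponent $2/m$ does not involve the state dimension. The formula resembles Zador's theorem on quantization [16], and one step of its proof follows the local Poisson approximation method of [17]. The main difficulty is that all constraints interact, both through the polynomial and through the dynamics.

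Section II fixes the model and Section III the program. Sections IV-A and IV-B state the results on the threshold and on the error. Section V gives examples and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Notation

The state space is $X=\mathbb R^n/\mathbb Z^n$, with the $\ell^\infty$ distance. The action set $A\subset\mathbb R^m$ is compact and is the closure of its interior. We write $z=(x,a)\in\mathbb K:=X\times A$, denote the transition law by $Q$, and put $\mathsf L^\star u(z):=u(x)-Qu(z)$. A probability measure $\mu$ on $\mathbb K$ is *invariant* if $\langle\mu,\mathsf L^\star u\rangle=0$ for all continuous $u$. The optimal constrained average cost is [1, Theorem 3]

$$J^\star=\min\{\langle\mu,c\rangle:\ \mu\text{ invariant},\ \langle\mu,d\rangle\le\ell\}.$$

The following conditions hold throughout.

*Assumption 1:*

(i) The costs $c,d:\mathbb K\to\mathbb R_{\ge0}$ are continuous.

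(ii) $Q(\mathrm dy|z)=q(y|z)\,\mathrm dy$, where $q$ and $\nabla_yq$ are continuous and $q_0:=\min q>0$.

(iii) Some invariant $\mu$ satisfies $\langle\mu,d\rangle<\ell$.

(iv) The samples $z_i=(x_i,a_i)$ are i.i.d. with a continuous positive density $s$ on $\mathbb K$. We put $s_0:=\min_x\int s(x,a)\,\mathrm da$.

Unconstrained problems correspond to $d=0$, $\ell=1$.

For $\gamma\ge0$ let $c_\gamma:=c+\gamma(d-\ell)$. The map $h\mapsto\min_a[c_\gamma+Qh]-q_0\int h$ is a contraction of $C(X)$. Its fixed point $h_\gamma$ depends continuously on $\gamma$. With $\rho_\gamma:=q_0\int h_\gamma$, the *reduced cost*

$$g_\gamma:=c_\gamma-\rho_\gamma-\mathsf L^\star h_\gamma\quad\text{satisfies}\quad\min_a g_\gamma(x,a)=0\quad\forall x\in X.\tag{1}$$

Thus $\rho_\gamma$ is the least value of $\langle\mu,c_\gamma\rangle$ over invariant measures, and it is concave in $\gamma$. By (iii) and Lagrange duality, $\rho_\gamma\to-\infty$ as $\gamma\to\infty$, and $J^\star=\max_\gamma\rho_\gamma$.

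Let $\mathcal T_k$ be the real trigonometric polynomials of degree at most $k$ in each variable. Let $|u|_{\rm F}$ be the $\ell^1$ norm of the nonconstant sine and cosine coefficients of $u$. We write $|E|$ for Lebesgue measure and $\omega_n$ for the volume of the Euclidean unit ball. The abbreviation *whp* means with probability tending to one as $k\to\infty$. Constants $C$ may change from line to line and never depend on $k$ or $N$.

*Definition 2:* Let $\mathcal F$ be the space of real $f\in L^1(\mathbb R^n)$ whose Fourier transform $\hat f(\xi)=\int f(v)e^{-2\pi i\xi\cdot v}\mathrm dv$ is supported in $[-1,1]^n$. Set

$$\tau_n:=\inf\Big\{|\{f<0\}|:\ f\in\mathcal F,\ \int f<0\Big\}.$$

*Lemma 3:* We have $1\le\tau_n\le\omega_n(n/4)^{n/2}$, and in particular $\tau_1=1$. The infimum is unchanged if $\{f<0\}$ is required to be bounded.

*Proof:* See Appendix I. ∎

## III. The Scenario Program

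With the Fourier basis, program (4) of [1] reads

$$\mathsf D_N^{(k)}(\lambda):\begin{cases}\max\limits_{\rho,\gamma,u}&\rho-\gamma\ell\\ \text{s.t.}&\rho+\mathsf L^\star u(z_i)\le\gamma d(z_i)+c(z_i)\quad\forall i\le N\\&\gamma+|u|_{\rm F}\le\lambda,\quad\gamma\ge0,\quad u\in\mathcal T_k.\end{cases}$$

Here $k$ is the degree, whereas in [1] it counts basis functions. We denote the value by $J^\star_{k,N}(\lambda)$ and allow $\lambda=\infty$. The value decreases with $N$, and the threshold of interest is

$$T_k:=\min\{N:\ J^\star_{k,N}(\infty)<\infty\}.$$

With $r=\rho-\gamma\ell$ we have $J^\star_{k,N}(\infty)=\sup_{\gamma\ge0}\Phi(\gamma)$, where

$$\Phi(\gamma):=\sup\{r:\ u\in\mathcal T_k,\ r+\mathsf L^\star u(z_i)\le c_\gamma(z_i)\ \ \forall i\le N\}$$

is concave. Two observations will be used repeatedly. First, let $\Phi_0(\gamma)$ be defined like $\Phi(\gamma)$, with $g_\gamma$ in place of $c_\gamma$. Shifting $u$ by an approximant of $h_\gamma$ in (1) shows that $\Phi(\gamma)$ and $\rho_\gamma+\Phi_0(\gamma)$ are finite together and differ by at most

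$$2\operatorname{dist}_\infty(h_\gamma,\mathcal T_k).\tag{2}$$

Second, suppose $r+\mathsf L^\star u(z_i)\le b_i$ for $i\le N$. Adding a constant to $u$, we may assume $\max_iQu(z_i)=r$. Then

$$u(x_i)\le b_i\quad\forall i\le N,\qquad r=\int u\,w_0,\tag{3}$$

where $w_0=q(\cdot|z_{i_0})$ for some index $i_0$.

## IV. Main Results

### A. Step (I): From an unbounded to a bounded program

Define

$$N_k^\circ:=\frac{n\,k^n\log k}{s_0\,\tau_n}.$$

*Theorem 4:* Under Assumption 1, $T_k/N_k^\circ\to1$ in probability. More precisely, for fixed $\varepsilon\in(0,1)$ the following hold whp.

1) $J^\star_{k,N}(\lambda)\ge C^{-1}\lambda k^{-n}$ for all $N\le(1-\varepsilon)N_k^\circ$ and $\lambda>0$.

2) $J^\star_{k,N}(\lambda)=J^\star_{k,N}(\infty)<\infty$ for all $N\ge(1+\varepsilon)N_k^\circ$ and $\lambda\ge k^{n+1}$.

On the circle the transition can be located to a single sample. Let $T_k^{\rm gap}$ be the first $N$ for which $x_1,\dots,x_N$ leave no gap longer than $1/k$.

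*Theorem 5:* Let Assumption 1 hold, let $n=1$, and let the states $x_i$ be uniformly distributed. Then $T_k=T_k^{\rm gap}$ whp, and for every $y\in\mathbb R$

$$\Pr\big[T_k\le k(\log k+\log\log k+y)\big]\to\exp(-e^{-y}).$$

Moreover, whp the conclusion of Theorem 4, part 2), holds for all $N\ge T_k$.

*Proof of Theorems 4 and 5:* See Appendices II and III. ∎

*Remark 6:* For $q\equiv1$ and no constraint, LP duality says that the program is bounded exactly when the states carry a nonnegative quadrature rule that is exact on $\mathcal T_k$. With uniform nodes and $D=\dim\mathcal T_k$, the threshold is $D\log D/(2^n\tau_n)$. For this space, it is the sharp form of the existence statement in [10].

The gap criterion is a property of random nodes. A generic small perturbation of $2k$ equispaced points has gaps close to $1/(2k)$. Yet it carries no rule, because $\prod_i\sin\pi(x-x_i)$ has nonzero integral.

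### B. Step (II): From a bounded program to its error

*Assumption 7:*

(i) The functions $c$, $d$ and $q$ are $C^\infty$.

(ii) The map $\gamma\mapsto\rho_\gamma$ has a unique maximizer $\gamma^\star\ge0$.

(iii) For each $x$, the function $g_{\gamma^\star}(x,\cdot)$ has a unique zero $a^\star(x)$. This zero is interior to $A$, and the Hessian $H(x)$ there is positive definite.

Let $w^\star$ be the stationary state density under the policy $a^\star$.

*Theorem 8:* There is a constant $C_{n,m}\in(0,\infty)$, depending only on $n$ and $m$, with the following property. Let Assumptions 1 and 7 hold, let $k^{n+1}\le\lambda\le\infty$, and let $N=N(k)$ be a deterministic sequence with $(1+\varepsilon)N_k^\circ\le N\le k^p$ for some fixed $\varepsilon,p>0$. Then, in probability,

$$\Big(\frac N{k^n}\Big)^{2/m}\big(J^\star_{k,N}(\lambda)-J^\star\big)\ \longrightarrow\ C_{n,m}\int_Xw^\star(x)\,\frac{(\det H(x))^{1/m}}{s(x,a^\star(x))^{2/m}}\,\mathrm dx.\tag{4}$$

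If $n=1$ and the states are uniform, (4) also holds with $N=T_k$.

*Proof:* See Appendix IV, where $C_{n,m}$ is defined in (13). ∎

In the last case, a single sample takes the unpenalized value from $+\infty$ to within $O((\log k)^{-2/m})$ of $J^\star$.

For any fixed $\theta\in(0,1)$, the choice $k=\lfloor N^{\theta/n}\rfloor$ gives an error of exact order $N^{-2(1-\theta)/m}$, whatever the state dimension. Since $J^\star_{k,N}(\lambda)\le J^\star_{k,N}(\infty)$, the upper bound in (4) holds for every penalty. The formula also shows that, within its range, enlarging the basis at fixed $N$ makes the error worse.

*Corollary 9:* Let Assumptions 1 and 7 hold, and draw the actions uniformly and independently of the states. The limit in (4) is minimized by the unique state density proportional to

$$w^\star(x)^{m/(m+2)}\,(\det H(x))^{1/(m+2)}.$$

The threshold $N_k^\circ$ is minimized by the uniform density.

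*Proof:* The first claim is the equality case of Hölder's inequality in (4). For the second, $s_0\le1$, with equality only for the uniform density. ∎

The analysis of [4] samples from a weighted occupation measure of the optimal policy. Corollary 9 shows that, for the error in the optimal value, one should flatten that density and weight it by the curvature of the reduced cost.

## V. Examples

*A nonlinear system.* Let the next state be $\vartheta(x,a)+\xi \bmod 1$, with $\vartheta:\mathbb K\to X$ smooth and $\xi$ a nondegenerate Gaussian vector. Let $A$ be the unit ball and $c=c_0(x)+r|a|^2$ with $c_0\ge0$ smooth, and impose no constraint. By (1), $\operatorname{osc}h_0\le\operatorname{osc}c_0+(1-q_0)\operatorname{osc}h_0$. Hence the derivatives of $Qh_0$ are bounded independently of $r$, and Assumption 7 holds for large $r$.

With a scalar control, the error has order $(k^n/N)^2$. As $r\to\infty$ we have $H/(2r)\to1$, so the best sampling density is asymptotically proportional to $(w^\star)^{1/3}$.

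*The LQG example of [1].* Integrating periodic basis functions against a Gaussian density amounts to wrapping that density around the circle. The kernel is then smooth in $y$, but discontinuous in $x$ where the ends of the interval meet. Without a constraint, the proof of Theorem 5 uses only that $c$ is bounded and that the densities $q(\cdot|z)$ are uniformly positive and bounded in $C^1$. Theorem 5 therefore applies to this example. We do not claim Theorem 8 for it.

## VI. Conclusions

For the Fourier scenario program under Assumption 1, the threshold for dropping the penalty is determined by the geometry of the sampled states alone. Under Assumption 7, the control problem enters the error above this threshold through one integral along the optimal policy.

The results are asymptotic, and the degree from which they are accurate may be large when $q_0$ is small. We do not know $\tau_n$ for $n\ge2$, or a closed form for $C_{n,m}$. Deterministic dynamics are not covered.

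## Appendix I: Band-Limited Functions

Write $I_j=j+[0,1)^n$ for $j\in\mathbb Z^n$. A bounded function $f$ with spectrum in $[-1,1]^n$ equals its convolution with a fixed Schwartz function. Hence

$$\sup_{|v-j|_\infty\le3}|\partial^\alpha f(v)|\le C\int\frac{|f(y)|\,\mathrm dy}{(1+|y-j|)^{n+2}},\qquad|\alpha|\le2.\tag{5}$$

For $f\in\mathcal F$, these suprema sum to at most $C\|f\|_1$. A bounded sequence in $\mathcal F$ therefore has a subsequence converging locally in $C^1$ to an element of $\mathcal F$. Poisson summation gives

$$\sum_jf(v+j)=\int f\qquad\forall v.\tag{6}$$

It also shows that $f^{[k]}(x):=\sum_jf(k(x+j))$ lies in $\mathcal T_k$, with Fourier coefficients $k^{-n}\hat f(j/k)$. Every translate of $f^{[k]}$ thus has $|\cdot|_{\rm F}\le C\|f\|_1$, and

$$\int_Xf^{[k]}(x-x_0)w(x)\,\mathrm dx=k^{-n}\int f(v)\,w(x_0+v/k)\,\mathrm dv.\tag{7}$$

Fix an even, strictly positive Schwartz function $\phi\in\mathcal F$ with integral one. One can take the normalized self-convolution of the square of an even Schwartz function with spectrum in $[-\frac12,\frac12]^n$. Put $\phi_R=R^{-n}\phi(\cdot/R)$, and choose $\Theta$ with $\Theta\phi\ge1$ on $[0,1]^n$.

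For summable $\nu_j\ge0$, the function $\mathsf S\nu:=\Theta\sum_j\nu_j\phi(\cdot-j)$ belongs to $\mathcal F$. It is at least $\nu_j$ on $I_j$, and its integral is $\Theta\sum_j\nu_j$.

Finally, in one variable let

$$G(v)=\frac{\cos^2\pi v}{(v^2-1/4)^2},\qquad F(v)=(v^2-\tfrac14)\,G(v).$$

Both lie in $\mathcal F$, and $\int F=0$ by (6) at $v=1/2$.

*Proof of Lemma 3:* If $\int f<0$, then by (6) the set $\{f<0\}$ meets every translate of $\mathbb Z^n$. Its measure is therefore at least one.

For the upper bound we use the product construction of [15]. The function $(|v|^2-r^2)\prod_iG(v_i)$ lies in $\mathcal F$ and has integral $(n/4-r^2)(\int G)^n$. It is negative only in the ball of radius $r$. Let $r\downarrow\sqrt n/2$.

For the last claim, add $\mathsf S\nu$ to $f$, where $\nu_j=\sup_{I_j}|f|$ for $|j|>r$ and $\nu_j=0$ otherwise. For large $r$ the integral stays negative. ∎

The next lemma is the analogue on the line of Babenko's theorem [13]; see also [14].

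*Lemma 10:* Let $n=1$ and $0\ne f\in\mathcal F$. If $\int f\le0$ and $|\{f<0\}|\le1$, then $f$ is a positive multiple of a translate of $F$.

*Proof:* The zeros of $f$ are countable. By (6), almost every translate of $\mathbb Z$ meets $E=\{f<0\}$. Since $|E|\le1$, almost every translate meets $E$ exactly once.

Move the left endpoint of a component of $E$ to $0$. If $f(j)<0$ for an integer $j$, then $v+\mathbb Z$ meets $E$ twice for all small $v>0$. So $f\ge0$ on $\mathbb Z$, and (6) forces $f=0$ on $\mathbb Z$. By the same double counting, $f'(j)$ is positive for at most one integer and negative for at most one. Also $\sum_jf'(j)=0$, by (6) applied to $f'$.

Every $f\in\mathcal F$ satisfies the interpolation formula [19, Theorem 9]

$$f(v)=\frac{\sin^2\pi v}{\pi^2}\sum_j\Big(\frac{f(j)}{(v-j)^2}+\frac{f'(j)}{v-j}\Big).$$

Hence $f$ is a multiple of $\sin^2(\pi v)/((v-j_1)(v-j_2))$ with $j_1\neq j_2$. The condition $|E|\le1$ forces $|j_1-j_2|=1$ and a positive multiple. ∎

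## Appendix II: Rigidity of Random Samples

Put

$$L=\log k,\qquad M=k/(1-L^{-2}),\qquad W=[-L^4,L^4]^n,\qquad\delta=L^{-5/4}.$$

We treat two regimes together.

**(A)** $N=N^-=N^+$ is deterministic and at least $(1+\varepsilon)N_k^\circ$.

**(B)** $n=1$, the states are uniform, $N=T_k^{\rm gap}$, $N^-=\lceil k(L+\frac78\log L)\rceil$ and $N^+=\lceil k(L+2\log L)\rceil$.

*Lemma 11:* In regime (B), $T_k^{\rm gap}$ has the limit law of Theorem 5, and $N^-<N\le N^+$ whp. Moreover, whp no gap has its length in $I=[(1-2\delta)/k,(1+2\delta)/k]$ at any sample size $j\ge N^-$.

*Proof:* By Lévy's theorem [18], the largest gap $\Delta_j$ among $j$ uniform points satisfies $\Pr[j\Delta_j-\log j\le y]\to\exp(-e^{-y})$. This gives the first two claims.

The gap on a given side of a given point has its length in $I$ with probability at most

$$p_j=4\delta(j/k)\,e^{-(j-2)(1-2\delta)/k}.$$

Since $\delta L\to0$, we have $p_{N^-}\le C\delta L^{1/8}/k$. Each new point creates two gaps. The expected number of such gaps that are present at time $N^-$ or created later is therefore at most

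$$N^-p_{N^-}+2\sum_{j>N^-}p_j\le CkL\,p_{N^-}=O(L^{-1/8}).\qquad∎$$

*Definition 12:* For $x\in X$ let $S_x=\{M(x_i-x+j):i\le N,\ j\in\mathbb Z^n\}$. The sample is *rigid* if there are no $x\in X$ and $f\in\mathcal F$ with

$$f\ge0\text{ on }S_x,\qquad\|f\|_1=1,\qquad\int_{W^c}|f|\le L^{-2},\qquad\int f\le L^{-2}.\tag{8}$$

*Proposition 13:* In both regimes the sample is rigid whp.

*Proof:* *Step 1: holes.* Let $\eta=L^{-1/(2n)}$, and let $E_x$ be the set of points of $3W$ at distance greater than $\eta$ from $S_x$. Suppose that $V>0$ is fixed and $s_0N^-V\ge(1+\varepsilon')nk^nL$ for some $\varepsilon'>0$. We claim that whp $|E_x|\le V$ for all $x$.

Partition $X$ into equal cubes whose side, after dilation by $M$, lies in $[\eta/2,\eta]$. If $|E_x|>V$, then some family of $O(L^{1/2})$ cubes is empty, has dilated volume at least $V$, and has dilated diameter $O(L^4)$. There are $k^n\exp(O(L^{1/2}\log L))$ such families. Each is missed by the first $N^-$ states with probability at most $\exp(-s_0N^-V/M^n)$. The claim follows from a union bound.

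Thus we may take a fixed $V<\tau_n$ in regime (A), and $V=1+o(1)$ in regime (B).

In regime (B), two more properties hold whp for all $x$:

(a) every open interval free of $S_x$ has length at most $1-\delta$;

(b) any two disjoint such intervals in $4W$ have total length at most $1+L^{-3/4}$.

Property (a) follows from Lemma 11. For (b), round the endpoints inward to a grid of dilated mesh between $1/(2L)$ and $1/L$. There are $kL^{O(1)}$ choices. Since $N^-/M\ge L$, a choice coming from a violation of (b) is empty with probability at most $\exp(-L-L^{1/4}+4)$.

It remains to show that these properties imply rigidity for large $k$. Suppose instead that, along a subsequence, they hold and some $f_k$ satisfies (8). Write $E=E_x$.

*Step 2: a nonzero limit.* By (5) and (8),

$$\sum_{j:\ I_j\not\subset2W}\sup_{I_j}|f_k|\le CL^{-2}.\tag{9}$$

Let $\nu_j=\sup_{I_j\setminus E}(f_k)_-$. Each point of $3W\setminus E$ is within $\eta$ of a point where $f_k\ge0$. So (5) and (9) give $\sum_j\nu_j\le C(\eta+L^{-2})$. In particular,

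$$\int_{E^c}(f_k)_-\to0.\tag{10}$$

Since $\int(f_k)_-\ge\frac12-o(1)$ and $|E|\le V$, there is a point where $f_k\le-1/(3V)$. By (9), it lies in $2W$. Translate all functions and sets so that this point is the origin. Along a further subsequence, $f_k\to f\in\mathcal F$ locally in $C^1$, with $f(0)<0$.

*Step 3: regime (A).* By Lemma 3, there is $f_*\in\mathcal F$ with integral $-1$ and bounded negativity set. Put $\epsilon_k=2L^{-2}+\Theta\sum_j\nu_j$, which tends to zero. The function $f_k+\mathsf S\nu+\epsilon_kf_*$ has negative integral.

Outside $E$ we have $f_k+\mathsf S\nu\ge0$. So at a point outside $E$ where the function is negative, $f_*<0$ and $|f|\le o(1)$. These points have measure $o(1)$, because $f$ is real analytic and not identically zero. Hence $\tau_n\le V$, a contradiction.

*Step 4: the limit in regime (B).* By (10), every compact subset of $\{f<0\}$ lies in $E$ up to measure $o(1)$. Thus $|\{f<0\}|\le1$, and $E$ has measure bounded below in $[-1,1]$.

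Suppose $\int f=3b>0$. Choose an integer $r\geq 1$ such that $\sum_{-r\le j<r}f(v+j)>2b$ on $[0,1]$. For large $k$, (6) and (8) show that the terms $f_k(v+j)$ with $j\notin[-r,r)$ sum to at most $-b$.

By (10), for all $v\in[0,1]$ outside a set of measure $o(1)$, one of these points $v+j$ lies in $E$. Hence $|E\setminus[-r,r)|\ge1-o(1)$. Together with the mass of $E$ in $[-1,1]$, this contradicts $|E|\le1+o(1)$.

So $\int f\le0$. By Lemma 10, after a further fixed translation $f$ is a positive multiple of $F$.

*Step 5: conclusion in regime (B).* The zeros of $F$ at $\pm\frac12$ are simple. Therefore $f_k$ has zeros $v_k^\pm\to\pm\frac12$ and is negative between them. Put $\Delta=1-(v_k^+-v_k^-)$. By (a), $\delta\le\Delta\to0$.

The points $y=v_k^--\Delta/2$ and $y+1=v_k^++\Delta/2$ satisfy $f_k(y)+f_k(y+1)\ge\Delta/C$.

Consider any other point $y+j\in3W$ at which $f_k<0$. Its component of $\{f_k<0\}$ is free of $S_x$ and disjoint from $(v_k^-,v_k^+)$. By (b), this component has length at most $\Delta+L^{-3/4}$. Since $f_k$ vanishes at its endpoints,

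$$f_k(y+j)\ge-(\Delta+L^{-3/4})^2\sup_{|v-y-j|\le1}|f_k''(v)|.$$

Summing over $j$ and using (5), (6) and (9), we obtain

$$L^{-2}\ge\int f_k\ge\Delta/C-C(\Delta^2+L^{-3/2}).$$

This is impossible when $L^{-5/4}\le\Delta\to0$. ∎

We now return to polynomials. Let $\mathcal W$ be the set of $w\in C^1(X)$ with

$$w\ge q_0/2,\qquad\|w\|_{C^1}\le q_1:=1+\max_z\|q(\cdot|z)\|_{C^1}.$$

For an integer $K$, partition $X$ into *$K$-cells* of side $1/(Kk)$. A cell is *empty* if it contains none of $x_1,\dots,x_{N^-}$. Given numbers $b_i\ge0$, let $b^K(x)$ be the least $b_i$ with $i\le N^-$ and $x_i$ in the cell of $x$. On empty cells put $b^K=0$. Finally, set

$$t:=(k^n/N^-)^{2/m}.$$

*Lemma 14:* Fix $B_0>0$. There are constants $C$ and $K_0$ such that, in both regimes, the following hold whp.

1) If $p\in\mathcal T_k$ and $p(x_i)\ge0$ for $i\le N$, then $\|p\|_1\le CL^2\int pw$ for all $w\in\mathcal W$.

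2) Let $u\in\mathcal T_k$ satisfy $u(x_i)\le b_i\in[0,B_0]$ for $i\le N$, and $\int uw_0\ge0$ for some $w_0\in\mathcal W$. Then there is a polynomial $\tilde u$ of degree at most $M$, with $\tilde u(x_i)\le b_i$, such that for all $w\in\mathcal W$ and each fixed $K$

$$\int uw\le\int\tilde uw+o(t),\qquad\|(\tilde u-b^K)_+\|_1\le\frac CK\|\tilde u\|_1+o(t),\tag{11}$$

$$\int uw+\frac{q_0}4\|\tilde u\|_1\le C\|b^{K_0}\|_1+o(t).\tag{12}$$

The terms $o(t)$ are uniform in $u$, $b$ and $w$.

*Proof:* Call a quantity *negligible* if it is $O(L^{-r})$ for every $r$. Rigidity implies that every $f\in\mathcal F$ which is nonnegative on some $S_x$ satisfies

$$\int f\ge L^{-2}\|f\|_1-2L^2\int_{W^c}|f|.$$

Let $\varphi(x)=M^n\sum_j\phi_{L^2}(M(x+j))$. This is a positive polynomial with integral one and degree at most $M-k$. Apply the last inequality to $f(v)=p(x+v/M)\phi_{L^2}(v)$, which belongs to $\mathcal F$. We obtain

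$$p*\varphi\ge L^{-2}\,|p|*\varphi-|p|*\varphi_1,$$

where $\varphi_1\ge0$ has negligible integral. Integrate against $w$ and use $\|w-w*\varphi\|_\infty\le CL^2/M$. This proves 1).

For 2), call the cells with $K=\lceil L^{1/(2n)}\rceil$ *fine*. For fixed $K$ and large $k$, an empty $K$-cell contains an empty fine cell. On a nonempty $K$-cell, any function $\tilde u$ with $\tilde u(x_i)\le b_i$ exceeds $b^K$ by at most its oscillation on that cell. If $\tilde u$ has degree at most $M$, then by (5) after rescaling these oscillations integrate to at most $C\|\tilde u\|_1/K$.

If $N^-\ge k^nL^2$, then whp no fine cell is empty, and (11) holds with $\tilde u=u$.

Otherwise $t\ge L^{-4}$, so negligible quantities are $o(t)$. Part 1), applied to $p=B_0-u$, gives $\|p\|_1\le CL^2$. Let $Y$ be the set of points within distance $2L^4/M$ of an empty fine cell. Its expected measure is at most $L^{O(1)}\exp(-L^{1/2}/C)$, so whp $|Y|$ is negligible. Put

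$$\chi=1_{Y^c}*\varphi,\qquad\tilde u=\chi u.$$

Then $0\le\chi\le1$, the degree of $\tilde u$ is at most $M$, and $\tilde u(x_i)\le b_i$. On empty $K$-cells, $\chi$ is negligible. This proves the second estimate in (11).

Up to a negligible error, $\int(u-\tilde u)w$ equals $\int_Yw\,(u*\varphi)$. Moreover $u*\varphi\le B_0+|p|*\varphi_1$. This proves the first estimate.

Finally, $\int\tilde uw\le2q_1\|\tilde u_+\|_1-\frac{q_0}2\|\tilde u\|_1$. Combining this with (11) for a large enough $K=K_0$ gives (12). ∎

## Appendix III: Proof of Theorems 4 and 5

*Below the threshold.* By Lemma 3, choose $f\in\mathcal F$ with $\int f<0$ such that $E=\{f<0\}$ is bounded and $|E|\le(1+\varepsilon/4)\tau_n$. Choose a cube of states on which the sampling density is at most $(1+\varepsilon/4)s_0$. This cube contains $k^n/C$ disjoint translates of $E/k$.

At $N=\lfloor(1-\varepsilon)N_k^\circ\rfloor$, each translate is free of states with probability at least $k^{-n(1-\varepsilon/3)}$. These events are pairwise negatively correlated. By Chebyshev's inequality, whp some translate $x_0+E/k$ is free.

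The polynomial $p=f^{[k]}(\cdot-x_0)$ is then nonnegative at all sampled states, and $|p|_{\rm F}\le C$. By (7) and dominated convergence, $Qp\le-k^{-n}/C$ uniformly on $\mathbb K$. Taking $\gamma=0$ and $u=-\lambda p/|p|_{\rm F}$ proves part 1) of Theorem 4.

In regime (B), Lemma 11 shows that whp the first $T_k^{\rm gap}-1$ states leave a gap longer than $(1+2\delta)/k$. Repeat the argument with

$$f(v)=\big(v^2-\tfrac14(1+\delta)^2\big)G(v).$$

Its negativity set is an interval of length $1+\delta$, and $\int f\le-\delta/C$. Since $|f(v)|\le C/(1+v^2)$, formula (7) gives $kQp\le-\delta/C+CL/k<0$. The unpenalized program is unbounded, so $T_k\ge T_k^{\rm gap}$ whp.

*Above the threshold.* Work in regime (B), or in regime (A) with $N=\lceil(1+\varepsilon)N_k^\circ\rceil$. Fix $\Gamma$ with $\rho_\Gamma<0$, and put $b_i=g_\Gamma(z_i)$.

By (1) and compactness, for each $\epsilon>0$ the set of actions with $g_\Gamma(x,a)\le\epsilon$ has measure bounded below uniformly in $x$. Since $N^-/k^n\to\infty$, it follows that $\mathbb E\|b^{K_0}\|_1\to0$. Now (3) and (12) give $\Phi_0(\Gamma)\to0$ in probability. By (2), $\Phi(\Gamma)<0$ whp.

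The point $(r,\gamma,u)=(0,0,0)$ is feasible. By convexity, every feasible point with $r\ge0$ therefore has $\gamma\le\Gamma$. Without a constraint this step is unnecessary, since one may take $\gamma=0$.

Normalize such a point as in (3), and let $B_0=\max_{\gamma\le\Gamma}\|c_\gamma\|_\infty$. Part 1) of Lemma 14 gives

$$\|B_0-u\|_1\le CL^2(B_0-r).$$

Hence $r\le B_0$ and $\gamma+|u|_{\rm F}\le Ck^nL^2\le k^{n+1}$. These bounds persist when samples are added. This proves part 2) of Theorem 4 and its analogue in regime (B). In particular $T_k\le T_k^{\rm gap}$ whp, and Lemma 11 supplies the limit law. ∎

## Appendix IV: Proof of Theorem 8

By Theorems 4 and 5, we may take $\lambda=\infty$ and work in regime (A) or (B). Put $\beta=m/2$.

Fix a deterministic sequence $0\le\gamma_k\to\gamma^\star$. Write $g=g_{\gamma_k}$ and $b_i=g(z_i)/t$. We apply Lemma 14 to $tu$ and $tb_i$, so its errors become $o(1)$.

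The function $c_\gamma+Qh_\gamma$ depends continuously on $\gamma$ in every $C^r$ norm. So, for $\gamma$ near $\gamma^\star$, the minimizing actions remain unique, interior and nondegenerate. By the implicit function theorem, $h_\gamma$ is bounded in every $C^r$ norm for these $\gamma$. Since $N^-$ is at most polynomial in $k$, Jackson's theorem shows that the error (2) is $o(t)$.

Taylor expansion at the minimizing action gives, uniformly in $x$ as $y\downarrow0$ and $k\to\infty$,

$$\int_{\{a:\ g(x,a)\le y\}}s(x,a)\,\mathrm da\sim\alpha(x)\,y^\beta,\qquad\alpha(x):=\frac{2^\beta\omega_m\,s(x,a^\star(x))}{\sqrt{\det H(x)}}.$$

In particular $\Pr[b^K(x)>y]\le\exp(-y^\beta/(CK^n))$. Hence $\mathbb E\|b^K\|_2^2$ is bounded for each fixed $K$.

### A. A local functional

Let $\Xi$ be a locally finite subset of $\mathbb R^n\times[0,\infty)$. For $R\ge3$ and $B>0$ define

$$\mathcal F_B=\Big\{f\in\mathcal F:\int(1+|v|)|f(v)|\,\mathrm dv\le B\Big\},$$

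$$\nu_j(f)=\sup_{(v,b)\in\Xi,\ v\in I_j}\big(f(v)-b\,\phi_R(v)\big)_+,$$

$$\Lambda_{R,B}(\Xi)=\sup_{f\in\mathcal F_B}\Big\{\int f-\Theta\sum_j\nu_j(f)\Big\}\in[0,B].$$

An empty supremum in $\nu_j$ is zero. Let $\Pi$ be the Poisson process with intensity $\mathrm dv\,\mathrm d(b^\beta)$, and set

$$c_*:=\sup_{R\ge3,\ B>0}\mathbb E\Lambda_{R,B}(\Pi),\qquad C_{n,m}:=\frac{c_*}{2\,\omega_m^{2/m}}.\tag{13}$$

We have $c_*>0$. Indeed, with positive probability $\Pi$ has no point with $b\le1$ over a given large cube, and then $f=\phi_R$ gives a value above $1/2$ for large $B$. The right side of (4) is $\Psi:=c_*\int w^\star\alpha^{-1/\beta}$.

By (5), $\sum_j(1+|j|)\sup_{I_j}|f|\le CB$ on $\mathcal F_B$. So $\Lambda_{R,B}$ is uniformly approximated by the functionals that retain only finitely many $\nu_j$. Each of these depends only on the points in a compact set, because $\phi_R>0$ and $\mathcal F_B$ is uniformly bounded. By equicontinuity of $\mathcal F_B$, it is continuous at configurations with no point over the boundary of any $I_j$.

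For fixed $\sigma\ge1$ let

$$\Xi_x^\sigma=\{(\sigma k(x_i-x+j),\,b_i):\ i\le N^\pm,\ j\in\mathbb Z^n\},$$

with either choice of sign. The Poisson limit theorem shows that $\Xi_x^\sigma$ converges in law to $\Pi$ with its marks multiplied by $\theta(x)=(\sigma^n/\alpha(x))^{1/\beta}$. The limits at two distinct points $x$ are jointly independent. Computing the first two moments by dominated convergence, we obtain

$$\int w^\star(x)\Lambda_{R,B}(\Xi_x^\sigma)\,\mathrm dx\ \longrightarrow\ \int w^\star(x)\,\theta(x)\,\mathbb E\Lambda_{R,B/\theta(x)}(\Pi)\,\mathrm dx\tag{14}$$

in probability. The limit is at most $\sigma^{n/\beta}\Psi$. For $\sigma=1$, its supremum over $R$ and $B$ is $\Psi$, by monotonicity in $B$.

### B. The problem without dynamics

*Lemma 15:* The constant $c_*$ is finite, and for each $\epsilon>0$ the following hold whp.

1) Some $u\in\mathcal T_k$ satisfies $u(x_i)\le b_i$ for $i\le N^+$, $\|u\|_1\le C_\epsilon$ and $\int uw^\star\ge\Psi-\epsilon$.

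2) Every $u\in\mathcal T_k$ with $u(x_i)\le b_i$ for $i\le N$ satisfies $\int uw^\star\le\Psi+\epsilon$.

*Proof:* Take $\sigma=1$ and $N^+$ samples. For each $x$, choose $f_x\in\mathcal F_B$ within $\epsilon/4$ of the supremum defining $\Lambda_{R,B}(\Xi_x^1)$. A countable dense subset of $\mathcal F_B$ makes this choice measurable.

Put $\bar f_x=f_x-\mathsf S\nu(f_x)$. Then $\bar f_x\in\mathcal F_{CB}$, and $\bar f_x(v)\le b\,\phi_R(v)$ for every $(v,b)\in\Xi_x^1$. Define

$$u(y)=k^n\int_X\bar f_x^{[k]}(y-x)\,\mathrm dx.$$

This polynomial lies in $\mathcal T_k$ and has $\|u\|_1\le CB$. Since $\int\phi_R=1$, it satisfies $u(x_i)\le b_i$. By (7),

$$\int uw^\star\ge\int w^\star(x)\Lambda_{R,B}(\Xi_x^1)\,\mathrm dx-\epsilon/4-O(B/k).$$

The density $w^\star$ is a mixture of transition densities, so it belongs to $\mathcal W$. By (12) and Markov's inequality, the limits in (14) for $\sigma=1$ are bounded uniformly in $R$ and $B$. Hence $c_*<\infty$, and a suitable choice of $R$ and $B$ proves 1).

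For 2), we may assume $\int uw^\star\ge0$. Take $\tilde u$ from Lemma 14. By (12), $\|\tilde u\|_1$ is bounded in probability, uniformly in $u$. Take $N^-$ samples and $\sigma=(1-2/R)^{-1}$, and put

$$f_x(v)=\tilde u\big(x+v/(\sigma k)\big)\,\phi_R(v).$$

For large $k$, we have $f_x\in\mathcal F$ and $\nu_j(f_x)=0$ for all $j$. Moreover

$$\int\tilde uw^\star=\int w^\star(x)\Big(\int f_x\Big)\mathrm dx+O(R\|\tilde u\|_1/k).$$

By Markov's inequality, the set $Z=\{x:f_x\notin\mathcal F_B\}$ has measure at most $CR\|\tilde u\|_1/B$. Outside $Z$ we have $\int f_x\le\Lambda_{R,B}(\Xi_x^\sigma)$.

The contribution of $Z$ is at most $q_1\int\tilde u_+\chi_Z$, where $\chi_Z$ is the convolution of $1_Z$ with a probability density. Thus $0\le\chi_Z\le1$ and $\int\chi_Z=|Z|$. By (11) and the Cauchy–Schwarz inequality, this contribution is at most

$$q_1\|b^K\|_2\,|Z|^{1/2}+C\|\tilde u\|_1/K+o(1).$$

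Choose $R$ so that $\sigma^{n/\beta}\Psi\le\Psi+\epsilon/4$. Then choose $K$, and then $B$, so that the last display is at most $\epsilon/4$ with probability as close to one as desired. Now (11) and (14) prove 2). ∎

### C. Restoring the dynamics

We show that $\Phi_0(\gamma_k)/t\to\Psi$ in probability. This ratio is the supremum of $r$ subject to $r+\mathsf L^\star u(z_i)\le b_i$ for $i\le N$.

Write $Q_\star u(x)=Qu(x,a^\star(x))$. Outside any neighborhood of the graph of $a^\star$, the function $g$ is bounded below for large $k$, while $t\to0$. Consequently, if $\zeta$ ranges over a compact subset of $C(\mathbb K)$ and vanishes on that graph, then for each $\epsilon>0$ and large $k$

$$|\zeta(z_i)|\le\epsilon+\epsilon\,b_i\qquad\forall i.\tag{15}$$

*Lower bound.* Take $u$ from part 1) of Lemma 15, and put $r=\int uw^\star$. Since $q\ge q_0$, the series $v=\sum_{j\ge0}Q_\star^j(Q_\star u-r)$ converges geometrically, with $\|v\|_\infty\le C_\epsilon$. It satisfies $v=Q_\star(u+v)-r$, so $v$ ranges over a compact subset of $C(X)$.

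The function $\zeta=r+\mathsf L^\star v-Qu$ vanishes on the graph of $a^\star$, and (15) applies to it. Choose $v'\in\mathcal T_k$ with $\|v'-v\|_\infty\le\epsilon$. Then

$$r+\mathsf L^\star(u+v')(z_i)\le u(x_i)+\zeta(z_i)+2\epsilon\le(1+\epsilon)b_i+3\epsilon.$$

Hence $\Phi_0(\gamma_k)/t\ge(\Psi-4\epsilon)/(1+\epsilon)$ whp.

*Upper bound.* Let $(r,u)$ be feasible with $r\ge0$, normalized as in (3). By (12), there is a constant $C'$ such that, with probability as close to one as desired, every such $u$ satisfies $\int uw\le C'$ for all $w\in\mathcal W$.

If $\|\psi\|_{C^1}\le q_0/2$, then $w_0\pm\psi\in\mathcal W$. Since $\int uw_0\ge0$, it follows that

$$\Big|\int u\psi\Big|\le\frac{2C'}{q_0}\|\psi\|_{C^1}\qquad\forall\psi\in C^1(X).$$

Thus $Qu$ ranges over a compact subset of $C(\mathbb K)$, and (15) applies to $\zeta=Qu-Q_\star u$. Choose $v\in\mathcal T_k$ with $\|v-Q_\star u\|_\infty\le\epsilon$. The constraints give

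$$r+u(x_i)-v(x_i)\le(1+\epsilon)b_i+2\epsilon.$$

Apply part 2) of Lemma 15 to $(r+u-v-2\epsilon)/(1+\epsilon)$. Stationarity of $w^\star$ gives $|\int(u-v)w^\star|\le\epsilon$. We conclude that $r\le(1+\epsilon)(\Psi+\epsilon)+3\epsilon$.

Together with (2), the two bounds prove that

$$\big(\Phi(\gamma_k)-\rho_{\gamma_k}\big)/t\to\Psi\quad\text{in probability}\tag{16}$$

along every deterministic sequence $\gamma_k\to\gamma^\star$.

### D. Optimizing the multiplier

Taking $\gamma_k=\gamma^\star$ in (16) gives the lower bound in (4).

For the upper bound, fix $\epsilon>0$ and choose $\Delta_k>0$ with $\rho_{\gamma^\star+2\Delta_k}=J^\star-\epsilon t$. Uniqueness of $\gamma^\star$ implies $\Delta_k\to0$. By (16), whp the three values $\Phi(\gamma^\star+j\Delta_k)$, $j=0,1,2$, are within $2\epsilon t$ of $J^\star+t\Psi$, and the last is smaller than the first.

Concavity now gives $\Phi\le J^\star+t\Psi+6\epsilon t$ on $[\gamma^\star,\gamma^\star+2\Delta_k]$. It also shows that $\Phi$ decreases beyond that interval. If $\gamma^\star>0$, the same argument applies on the left.

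Since $\epsilon$ is arbitrary and $N/N^-\to1$ in probability, (4) follows. ∎

## References

[1] T. Sutter, P. Mohajerin Esfahani, and J. Lygeros, "Approximation of constrained average cost Markov control processes," in *Proc. 53rd IEEE Conf. on Decision and Control*, 2014.

[2] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs," *IEEE Trans. Automat. Control*, vol. 60, no. 1, pp. 46–58, 2015.

[3] P. Mohajerin Esfahani, T. Sutter, D. Kuhn, and J. Lygeros, "From infinite to finite programs: Explicit error bounds with applications to approximate dynamic programming," *SIAM J. Optim.*, vol. 28, no. 3, pp. 1968–1998, 2018.

[4] D. P. de Farias and B. Van Roy, "On constraint sampling in the linear programming approach to approximate dynamic programming," *Math. Oper. Res.*, vol. 29, no. 3, pp. 462–478, 2004.

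[5] M. Petrik, G. Taylor, R. Parr, and S. Zilberstein, "Feature selection using regularization in approximate linear programs for Markov decision processes," in *Proc. 27th ICML*, 2010, pp. 871–878.

[6] C. Lakshminarayanan, S. Bhatnagar, and C. Szepesvári, "A linearly relaxed approximate linear program for Markov decision processes," *IEEE Trans. Automat. Control*, vol. 63, no. 4, pp. 1185–1191, 2018.

[7] L. Falconi, A. Martinelli, and J. Lygeros, "Data-driven optimal control via linear programming: Boundedness guarantees," *IEEE Trans. Automat. Control*, vol. 70, no. 3, pp. 1683–1697, 2025.

[8] A. Martinelli, L. Pezzetti, N. Schmid, F. Dörfler, and J. Lygeros, "Bounded linear programs for data-driven optimal control via moment-matching," arXiv:2608.24709, 2026.

[9] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Math. Comp.*, vol. 70, pp. 1113–1130, 2001.

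[10] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699, 2026.

[11] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields*, vol. 185, pp. 705–746, 2023.

[12] S. Kunis, "Positive quadrature and mobile sampling of multivariate trigonometric polynomials," arXiv:2608.11915, 2026.

[13] A. G. Babenko, "An extremal problem for polynomials," *Math. Notes*, vol. 35, pp. 181–186, 1984.

[14] B. F. Logan, "Extremal problems for positive-definite bandlimited functions. I. Eventually positive functions with zero integral," *SIAM J. Math. Anal.*, vol. 14, pp. 249–252, 1983.

[15] E. E. Berdysheva, "Two related extremal problems for entire functions of several variables," *Math. Notes*, vol. 66, pp. 271–282, 1999.

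[16] P. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inform. Theory*, vol. 28, no. 2, pp. 139–149, 1982.

[17] M. D. Penrose and J. E. Yukich, "Weak laws of large numbers in geometric probability," *Ann. Appl. Probab.*, vol. 13, no. 1, pp. 277–303, 2003.

[18] P. Lévy, "Sur la division d'un segment par des points choisis au hasard," *C. R. Acad. Sci. Paris*, vol. 208, pp. 147–149, 1939.

[19] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, no. 2, pp. 183–216, 1985.
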